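# The Optimization Geometry of Shallow Linear Neural Networks Is Universal Beyond the Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow linear networks trained with the squared error have no spurious local minima, whatever the data and the layer sizes. We show that, once the hidden layer is a bottleneck, every non-quadratic convex loss satisfying mild nondegeneracy conditions destroys this property. If the loss has bounded curvature, the landscape is *universal*: by changing only the training data, a network of fixed size reproduces any smooth function of a given number of variables, together with its local minima and saddles. For the cross-entropy and for coordinatewise losses, we determine this number exactly when the input layer is large enough. A single linear hidden neuron can also reproduce the gradient flow of an arbitrary function. Finally, for any random initialization with a density, there are data on which gradient descent fails with probability arbitrarily close to one. With the cross-entropy, it can remain forever at the loss of random guessing although almost zero loss is attainable.

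## 1 Introduction

Linear networks are the standard test case for explaining why local search succeeds on nonconvex training problems. Baldi and Hornik [2] and Kawaguchi [3] showed, under conditions on the data, that their squared error landscape has no spurious local minima. Zhu, Soudry, Eldar and Wakin [1], building in part on [4], proved for one hidden layer that every critical point is a global minimum or a strict saddle as soon as the input matrix has full row rank. The squared error theory now covers arbitrary depths and widths; see [5] for a recent account.

Classifiers are usually trained with other losses, so it matters whether this geometry comes from the network or from the loss. Without a bottleneck it comes from the network: Laurent and von Brecht [6] exclude spurious minima for every differentiable convex loss. With a bottleneck, Trager, Kohn and Bruna [7] observed that some convex objectives have bad minima, and argued that the quadratic loss is special. This leaves open what can happen for a *prescribed* loss when only the data vary, and whether gradient descent is affected.

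We answer both questions. A bottleneck allows the data to subtract a quadratic form from a convex training loss. For the squared error the difference is again quadratic. For a non-quadratic loss of bounded curvature it can be any function. Table 1 compares the results.

**Table 1.** Networks with input, hidden and output sizes $d_0,d_1,d_2$. A bottleneck means $d_1<\min(d_0,d_2)$.

| result | loss | architecture | conclusion |
|---|---|---|---|
| [1, Theorem 3] | squared error | any | no spurious minima; strict saddles |
| [6] | differentiable, convex | no bottleneck | no spurious minima |
| [7] | selected convex objectives | bottleneck | examples of spurious minima |
| Theorem 2 | non-quadratic, bounded curvature | every bottleneck | arbitrary landscapes |
| Theorem 3 | non-quadratic, bounded curvature | $d_1=1<d_0\le d_2$ | arbitrary gradient flows |
| Theorem 4 | non-quadratic | every bottleneck | gradient descent fails |

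Section 2 gives the definitions and Section 3 states the results. Section 4 contains the proofs, with four lemmas deferred to the appendices.

## 2 Preliminaries

### 2.1 Notation

A training set consists of inputs $X=[x_1\ \cdots\ x_N]\in\mathbb R^{d_0\times N}$ and labels $y_1,\dots,y_N$. Repeated samples are allowed. For $W_1\in\mathbb R^{d_1\times d_0}$ and $W_2\in\mathbb R^{d_2\times d_1}$, the objective is

$$f(W_1,W_2)=F(W_2W_1),\qquad F(W)=\frac1N\sum_{i=1}^N\ell(Wx_i,y_i).\tag{1}$$

Throughout, we write

$$r=d_1\ge1,\qquad m=\min(d_0,d_2)-r\ge1,\qquad q=d_0-r.$$

The $d_2\times d_0$ matrices of rank $r$ form a manifold $\mathcal M$ of dimension $p=r(d_2+q)$. We split $W=[W'\ W'']$ and $W_1=[W_1'\ W_1'']$ after the first $r$ columns. Norms are Euclidean or Frobenius. Unless stated otherwise, limits and closures of functions refer to uniform convergence on compact sets, together with the first two derivatives.

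### 2.2 Losses and universal landscapes

**Definition 1 (Regular losses).** A loss is *regular* if every $\ell(\cdot,y)$ is convex, $C^2$ and bounded below, and

- $\Gamma:=\nabla^2\ell(0,y_0)\succ0$ for some label $y_0$;
- the vectors $\nabla\ell(0,y)-\nabla\ell(0,y')$ span $\mathbb R^{d_2}$.

It is *non-quadratic* if some $\ell(\cdot,y)$ is not a polynomial of degree at most two. It has *bounded curvature* if each $\ell(\cdot,y)$ has a bounded Hessian. It is *coordinatewise* if $\ell(z,y)=\sum_j\phi(z_j,y_j)$, where the $y_j$ range independently over one label set.

The coordinatewise logistic, pseudo-Huber, log-cosh and Poisson losses are regular and non-quadratic. The first three have bounded curvature.

The cross-entropy $\log\sum_je^{z_j}-z_y$ with $K$ classes is constant along the all-ones vector $\mathbf 1$. The component of $W_2$ along $\mathbf 1$ neither moves during training nor affects it. We therefore regard this loss as defined on $\mathbf 1^\perp$, with $d_2=K-1$. It is then regular and non-quadratic, with bounded curvature.

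**Definition 2 (Universality).** Fix a loss and an architecture. A function $\Phi\in C^2(\mathbb R^p)$ is *realizable* if, for every open ball $\mathcal B\subset\mathbb R^p$ and every $\varepsilon>0$, there are a training set with $X$ of full row rank, numbers $\alpha>0$ and $\beta$, and a diffeomorphism $\varphi$ from $\mathcal B$ onto an open subset of $\mathcal M$, such that

$$\|\alpha F\circ\varphi+\beta-\Phi\|_{C^2(\mathcal B)}\le\varepsilon.$$

The network is *$D$-universal* if

$$\Phi(\xi,\zeta)=h(\xi)+\tfrac12\|\zeta\|^2,\qquad(\xi,\zeta)\in\mathbb R^D\times\mathbb R^{p-D},$$

is realizable for every $h\in C^2(\mathbb R^D)$.

The realizable functions form a closed set that is invariant under invertible linear changes of variables. The chart $\varphi$ has full dimension. Hence any finite collection of nondegenerate critical points of $h$ yields critical points of $F|_{\mathcal M}$ with the same indices and, after rescaling, almost the same values. Every factorization of a local minimum of $F|_{\mathcal M}$ is a local minimum of $f$.

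We use the following result both for comparison and as a tool. A *strict saddle* is a critical point at which the Hessian has a negative eigenvalue.

**Theorem 1 ([1, Theorem 3]).** *If $X$ has full row rank, then for any $Y$ and any layer sizes, each critical point of $\frac12\|W_2W_1X-Y\|^2$ is a global minimum or a strict saddle.*

We also use three standard facts.

- A bounded gradient trajectory of a real analytic function converges to a critical point [13].
- For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to linearly unstable fixed points form a null set [12]. We apply this to the time-one map of a gradient flow.
- Gradient flow on any $C^2$ function of $W_2W_1$ conserves $\Delta=W_2^TW_2-W_1W_1^T$ [15].

Since $\|W_2W_1\|^2=\|W_1W_1^T\|^2+\langle\Delta,W_1W_1^T\rangle$, bounds on $\Delta$ and on the product give bounds on both factors.

## 3 Universality in Shallow Linear Networks

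### 3.1 Main results

**Theorem 2.** *Let $\ell$ be regular and non-quadratic, with bounded curvature.*

1. *Every network with a bottleneck is $m$-universal.*
2. *If $\ell$ is coordinatewise or the cross-entropy, and $d_0\ge d_2+2d_1m$, then the network is $d_1m$-universal.*
3. *No network is $D$-universal with $D>d_1m$.*

Thus the largest universal dimension is exactly $d_1m$ under the hypotheses of part 2, and also whenever $d_1=1$.

The architecture does not depend on $h$ or $\varepsilon$. For example, a network with two inputs, one hidden neuron and two logistic outputs has four weights. By part 1, it can have arbitrarily many spurious local minima with distinct values.

Universality extends to training trajectories.

**Theorem 3.** *Let $\ell$ be as in Theorem 2, and let $d_1=1$ and $d_0=m+1\le d_2$. Let $h\in C^2(\mathbb R^m)$ be bounded below, and let $R,T,\varepsilon>0$. There are a training set, a vector $U$ and constants $\rho,\tau>0$ with the following property. If $\dot\xi=-\nabla h(\xi)$ and $\|\xi(0)\|\le R$, then the gradient flow of $f$ started at $W_2=U$, $W_1=[1\ \ \rho\,\xi(0)^T]$ satisfies*

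$$\|\rho^{-1}W_1''(\tau t)-\xi(t)^T\|\le\varepsilon\qquad(0\le t\le T).$$

Here $h$ may itself be the training objective of a smooth nonlinear network with $m$ parameters.

The last result shows that bad minima can attract nearly all random initializations. It needs no bound on the curvature. By *gradient training* we mean gradient flow on $f$, as well as gradient descent with every constant step size below a positive threshold that depends on the data.

**Theorem 4.** *Let $\ell$ be regular and non-quadratic. Fix any architecture with a bottleneck, any distribution $\mu$ of initial weights that has a density, and $\varepsilon\in(0,1)$.*

1. *There is a training set, with $X$ of full row rank, for which $f$ has a spurious local minimum and, with probability at least $1-\varepsilon$, the loss under gradient training converges to a value larger than $\inf f$.*
2. *For the cross-entropy with $K$ classes, one can arrange that $XX^T$ is a positive multiple of the identity, that $\inf f\le\varepsilon$, and that the limiting loss is at least $\log K-\varepsilon$ with probability at least $1-\varepsilon$.*

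The value $\log K$ is the loss of the zero network. Part 2 therefore describes an essentially complete failure to reduce the loss.

**Corollary 1.** *Fix an architecture with a bottleneck, and a regular loss of the form $\Lambda(z-y)$ or $\Lambda(z)-\langle y,z\rangle$. Then $f$ has no spurious local minima for all training sets with $X$ of full row rank if and only if $\Lambda$ is quadratic.*

Indeed, a quadratic $\Lambda$ gives the squared error after a linear change of the outputs and a relabeling, so Theorem 1 applies. Theorem 4 gives the converse.

### 3.2 Connection to previous work on shallow linear neural networks

The closest work is [7]. It identifies bad minima of linear networks with bad minima on $\mathcal M$, and illustrates them with objectives such as perturbed Euclidean distances. Weighted low-rank approximation gives earlier examples [8]. Corollary 1 turns the view of [7], that the quadratic loss is exceptional, into a theorem about per-sample losses.

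Quadratic objectives cannot exhibit Theorem 2. For a polynomial objective of fixed degree and a fixed architecture, the number of nondegenerate critical points on $\mathcal M$ is bounded by standard semialgebraic estimates. For the same reason, the curvature hypothesis of Theorem 2 cannot simply be dropped.

For nonlinear networks, Auer, Herbster and Warmuth [9] construct many local minima for a single neuron whose loss is nonconvex in the pre-activation. Czarnecki et al. [10] find arbitrary patterns on low-dimensional slices of the loss of sufficiently large networks. In our setting the loss is convex in the output, the network is linear and of fixed size, and all transverse directions are controlled.

The last step of Lemma 3 below is the ridge function argument of Leshno, Lin, Pinkus and Schocken [11]. The additional difficulty is that samples can only have nonnegative weights. Our dynamical arguments use the classical separation of fast and slow variables, which was applied to training near a manifold of minima in [14].

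## 4 Proof of Main Results

### 4.1 Proof of Theorem 2

We first record which functions the data can produce. Call $G(W)$ *elementary* if it is an affine function plus a finite nonnegative combination of functions $\ell(Wx,y)$.

**Lemma 1.** *Let $\ell$ be regular. The closure $\mathcal K$ of the functions $\alpha F+\beta$, with $\alpha>0$ and $X$ of full row rank, is a convex cone. It contains all elementary functions and all forms $(Wx)^T\Gamma(Wx)$.*

The proof is in Appendix A. It rests on two limits as $J\to\infty$, which follow from the continuity of $\nabla^2\ell$:

$$J\big[\ell(z/J,y)+\ell(-z/J,y')-\ell(0,y)-\ell(0,y')\big]\to\langle\nabla\ell(0,y)-\nabla\ell(0,y'),z\rangle,\tag{2}$$

$$J^2\big[\ell(z_0+z/J,y)+\ell(z_0-z/J,y)-2\ell(z_0,y)\big]\to z^T\nabla^2\ell(z_0,y)z.\tag{3}$$

**Subtracting a quadratic form.** Fix $U\in\mathbb R^{d_2\times r}$ of rank $r$. For $Z\in\mathbb R^{r\times q}$, let $\mathcal G$ be the closure of the functions $Z\mapsto G(U[I\ Z])$ with $G$ elementary. This convex cone contains all affine functions of $Z$ and all functions $\ell(U(c+Zx),y)$. A *reduced objective* is a function

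$$H(Z)=g(Z)-\tfrac12\operatorname{tr}(Z^TAZ\Sigma),\tag{4}$$

where $g\in\mathcal G$, $A\succ0$, $\Sigma\succeq0$ and $\operatorname{rank}\Sigma\le d_2-r$.

**Lemma 2.** *For every reduced objective $H$, the function $H(Z)+\frac12\|V\|^2$, with $V\in\mathbb R^{d_2\times r}$, is realizable.*

*Proof.* By closedness, we may assume $g(Z)=G(U[I\ Z])$ with $G$ elementary. The rank condition lets us choose $B\in\mathbb R^{d_2\times q}$ with $U^TB=0$ and $B^T\Gamma^{-1}B=\Sigma$. For $\eta>0$ define

$$F_\eta(W)=\frac1{2\eta^2}\big\|\Gamma^{1/2}(W'-U)A^{-1/2}\big\|^2-\frac1\eta\langle B,W''\rangle+G(W).\tag{5}$$

By Lemma 1, $F_\eta\in\mathcal K$.

On the open subset of $\mathcal M$ where $W'$ has rank $r$, we have $W''=W'Z$ for a unique $Z$. There we use the coordinates $Z$ and

$$V=\eta^{-1}\Gamma^{1/2}(W'-U)A^{-1/2}-\Gamma^{-1/2}BZ^TA^{1/2}.\tag{6}$$

Since $U^TB=0$, we have $\langle B,W''\rangle=\langle BZ^T,W'-U\rangle$. Completing the square gives the exact identity

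$$F_\eta(W)=\tfrac12\|V\|^2+G(W)-\tfrac12\operatorname{tr}(Z^TAZ\Sigma).\tag{7}$$

The inverse of the coordinate map is

$$\varphi_\eta(Z,V)=\big(U+\eta\,\Gamma^{-1/2}VA^{1/2}+\eta\,\Gamma^{-1}BZ^TA\big)[I\ Z].$$

On any fixed ball this is a chart for small $\eta$, and it tends to $U[I\ Z]$ as $\eta\to0$. Therefore

$$F_\eta\circ\varphi_\eta\to H(Z)+\tfrac12\|V\|^2.\tag{8}$$

Fix a small $\eta$, and then approximate $F_\eta$ by some $\alpha F+\beta$. ∎

The next lemma shows that a quadratic correction is all that nonnegative ridge sums lack. It is proved in Appendix B.

**Lemma 3.** *Let $\psi\in C^2(\mathbb R)$ have a bounded, nonconstant second derivative. The functions*

$$\pi(\xi)+\sum_i\omega_i\,\psi(t_i+\langle x_i,\xi\rangle),\qquad\omega_i\ge0,\tag{9}$$

*where the sum is finite and $\pi$ is a polynomial of degree at most two, are dense in $C^2(\mathbb R^D)$.*

**A criterion for universality.** Let $\mathcal H$ be the convex cone generated by the matrices $U^T\nabla^2\ell(Uc,y)U$, and let $\mathcal A$ be its linear span. Choose $S$ in the relative interior of $\mathcal H$. Then $S\succ0$, because $S-\delta U^T\Gamma U\in\mathcal H$ for small $\delta>0$. Write $\|Z\|_S^2=\operatorname{tr}(Z^TSZ)$.

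Let $\mathcal Q$ be the span of the quadratic forms $(Zx)^TT(Zx)$ with $T\in\mathcal A$. By polarization, it also contains the forms $(Zx)^TT(Zx')$. We claim that

$$\|Z\|_S^2\ \text{ is an interior point of }\mathcal G\cap\mathcal Q\text{ in }\mathcal Q.\tag{10}$$

By (3), $(Zx)^TT(Zx)\in\mathcal G$ for $T\in\mathcal H$. Given a unit vector $x$ and $T\in\mathcal A$, complete $x$ to an orthonormal basis. Since $S\pm\delta T\in\mathcal H$ for small $\delta$, expanding in this basis shows that $\|Z\|_S^2\pm\delta(Zx)^TT(Zx)\in\mathcal G$. These perturbations span $\mathcal Q$, so convexity proves (10).

Now suppose that $Q$ is a positive semidefinite quadratic form in $Z$, whose kernel has an injective linear parametrization $Z(\xi)$, $\xi\in\mathbb R^D$. Suppose also that:

- **(a)** $Q+\operatorname{tr}(Z^TAZ\Sigma)$ is an interior point of $\mathcal G\cap\mathcal Q$ in $\mathcal Q$, for some $A,\Sigma$ as in (4).
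- **(b)** Some $D$ fixed columns of $Z(\xi)$ equal $\xi_1a,\dots,\xi_Da$, where $a\in\mathbb R^r$ is such that $\psi(t)=\ell(U(c+ta),y)$ is non-quadratic for some $c,y$.

We show that the network is then $D$-universal. By Lemma 3, it suffices to treat $h$ of the form (9).

For $x\in\mathbb R^D$, let $\hat x\in\mathbb R^q$ carry the entries of $x$ in the positions from (b), and zeros elsewhere. Then $Z(\xi)\hat x=\langle x,\xi\rangle a$. At $Z=Z(\xi)$ we thus have

$$\psi(t+\langle x,\xi\rangle)=\ell(U(c+ta+Z\hat x),y),\qquad\langle x,\xi\rangle^2=\frac{(Z\hat x)^TS(Z\hat x)}{a^TSa}.$$

Hence $h(\xi)=(g+P)(Z(\xi))$ for some $g\in\mathcal G$ and $P\in\mathcal Q$. By (a), for large $\lambda$,

$$P+\lambda Q+\lambda\operatorname{tr}(Z^TAZ\Sigma)\in\mathcal G.$$

It follows that $H_\lambda=g+P+\lambda Q$ is a reduced objective.

Parametrize a complement of $\ker Q$ by a linear map $L$ with $Q(L\zeta)=\frac12\|\zeta\|^2$. As $\lambda\to\infty$,

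$$H_\lambda\big(Z(\xi)+\lambda^{-1/2}L\zeta\big)\to h(\xi)+\tfrac12\|\zeta\|^2.$$

Lemma 2 and closedness now give $D$-universality.

**Part 1.** A $C^2$ function that is quadratic on every line through the origin equals its second-order Taylor polynomial. Hence $t\mapsto\ell(tu,y)$ is non-quadratic for some $u,y$. Choose $U$ with first column $u$, and put $a=e_1$ and $c=0$. Let $\Sigma$ be the projection onto the first $m$ coordinates, and set

$$A=\frac12S+\frac{Saa^TS}{2a^TSa},\qquad Q=\|Z\|_S^2-\operatorname{tr}(Z^TAZ\Sigma).$$

The matrix $S-A$ is positive semidefinite with kernel $\mathbb Ra$. Thus $Q$ is positive semidefinite, and its kernel consists of the matrices $[a\xi^T\ \ 0]$ with $\xi\in\mathbb R^m$. This gives (b), and (a) is (10).

**Part 2.** By part 1 we may assume $r\ge2$. Put $T_0=\mathbf 1\mathbf 1^T\in\mathbb R^{r\times r}$ and $T_j=e_je_j^T$ for $1\le j\le r$. The following lemma is proved in Appendix C.

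**Lemma 4.** *For the losses in part 2, one can choose $U$ and $S$ so that $T_0,\dots,T_r\in\mathcal A$, all entries of $a=S^{-1}\mathbf 1$ are nonzero, and $t\mapsto\ell(U(c+ta),y)$ is non-quadratic for some $c,y$.*

The hypothesis on $d_0$ says that $q\ge(2r+1)m$. Split $Z$ into $r\times m$ blocks $Z_0,Z_1,\dots,Z_{2r}$ and a remainder $Z_*$. Define

$$Q=\sum_{j=1}^r\|Z_j-\delta S^{-1}T_jZ_0\|_S^2+\sum_{j=1}^r\|Z_{r+j}-\delta S^{-1}T_0Z_j\|_S^2+\|Z_*\|_S^2.$$

Each $T_j$ has rank one, so $T_jS^{-1}T_j$ is a multiple of $T_j$. Expanding the squares therefore shows that $Q\in\mathcal Q$. As $\delta\to0$, the form $Q+\|Z_0\|_S^2$ tends to $\|Z\|_S^2$. By (10), condition (a) holds for small $\delta>0$, with $A=S$ and $\Sigma$ the projection onto the first $m$ coordinates.

On $\ker Q$, the block $Z_0$ is free and determines the others. In particular,

$$Z_{r+j}=\delta^2a_j\,a\,e_j^TZ_0\qquad(1\le j\le r).$$

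The $rm$ numbers $\delta^2a_j(Z_0)_{jk}$ are coordinates on $\ker Q$ that satisfy (b). The network is therefore $rm$-universal.

**Part 3.** Let $W$ be a critical point of $F|_{\mathcal M}$. The matrices whose columns lie in the column space of $W$ form a linear space of dimension $rd_0$. It lies in $\mathcal M$ near $W$, and $F$ is convex on it. The Hessian of $F|_{\mathcal M}$ at $W$ thus has at most $p-rd_0=r(d_2-r)$ negative eigenvalues. Using rows gives the bound $r(d_0-r)$.

Applied to $h=-\|\xi\|^2$, $D$-universality produces a critical point of index $D$. Hence $D\le rm$. ∎

### 4.2 Proof of Theorem 3

We begin with an estimate that holds for every $r$. Write $\theta=(W_1,W_2)$ and $f_\eta(\theta)=F_\eta(W_2W_1)$. Let $\mathcal V$ be a compact set of weights on which $W_1'$ is invertible, and put $Z=(W_1')^{-1}W_1''$. With $E=\eta V$, identity (7) becomes

$$\eta^2f_\eta=\tfrac12\|E\|^2+\eta^2\widetilde H,\qquad\widetilde H(\theta)=G(W_2W_1)-\tfrac12\operatorname{tr}(Z^TAZ\Sigma).$$

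The derivative of $E$ with respect to $W_2$ is invertible and independent of $\eta$. Hence the Jacobian $\mathrm DE$ is bounded and satisfies $\mathrm DE\,\mathrm DE^T\succeq c_0I$ on $\mathcal V$, for some $c_0>0$ and all $\eta\le1$.

The gradient flow of $\eta^2f_\eta$ is $\dot\theta=-\mathrm DE^TE-\eta^2\nabla\widetilde H$. While it stays in $\mathcal V$, we therefore have

$$\|E(t)\|\le e^{-c_0t}\|E(0)\|+C\eta^2,\qquad\|\dot\theta\|\le C\|E\|+C\eta^2,\tag{11}$$

with $C$ independent of $\eta$.

Now let $r=1$ and $q=m$. Take $U=u$ from the proof of Theorem 2, part 1, and $A=1$. Every $\Sigma\succeq0$ is allowed in (4), and $\mathcal G$ contains every convex quadratic by (3). By Lemma 3, reduced objectives with elementary $G$ are dense in $C^2(\mathbb R^m)$.

Since $h$ is bounded below, the trajectories in the theorem satisfy $\|\xi(t)\|\le R_1-1$ on $[0,T]$, for some $R_1$. For small $\rho>0$, choose such a reduced objective $H$ within $C^1$ distance $\rho^2$ of $\rho^2h(Z/\rho)$ on $\|Z\|\le2\rho R_1$. Write $W_1=[s\ \ v^T]$ and take

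$$\mathcal V=\{|s-1|\le\tfrac12,\ \|W_2-U\|\le1,\ \|v\|\le\rho R_1\}.$$

Consider the flow of $f_\eta$ until time $T$ or its exit from $\mathcal V$. Initially $E=O(\eta)$. After rescaling time, (11) gives

$$\|V(t)\|=O\big(e^{-c_0t/\eta^2}+\eta\big),\qquad sW_2=U+O(\eta).$$

The quantity $\|W_2\|^2-s^2-\|v\|^2$ is conserved. The function $s\mapsto\|U\|^2/s^2-s^2$ has derivative at most $-1$ on $[\frac12,\frac32]$. Consequently

$$|s-1|\le\rho^2R_1^2+O(\eta).$$

By (6), $\partial V/\partial v$ is bounded independently of $\eta$. Differentiating (7) gives

$$\dot v=-s^{-1}\nabla H(v/s)+O(\|V\|+\eta).$$

Thus $w=v/\rho$ satisfies

$$\dot w=-\nabla h(w)+O(\rho)+e(t),$$

where the constant in $O(\rho)$ depends only on $h$ and $R_1$, and $\int\|e\|\,dt\to0$ as $\eta\to0$.

Choose $\rho$ small and then $\eta$ small. Grönwall's inequality gives $\|w-\xi\|\le\frac12\min(\varepsilon,1)$. Together with the bounds on $s$ and $sW_2$, this rules out an exit from $\mathcal V$ before time $T$. All estimates are uniform in $\xi(0)$.

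Finally, approximate $F_\eta$ by $\alpha F+\beta$ using Lemma 1. Continuous dependence of the flow on the vector field proves the theorem, with $\tau=\alpha$. ∎

### 4.3 Proof of Theorem 4

The first term of (5) draws random initializations into the chart, where a barrier in $H$ keeps them. The next lemma makes this precise and is proved in Appendix D.

**Lemma 5.** *Fix $U,A,\mu,\varepsilon$. There is $R_0$ with the following property. Let $G$ be elementary, let $U^TB=0$, and let $H$ be the corresponding reduced objective, with $\Sigma=B^T\Gamma^{-1}B$. Suppose that, for some $R>R_0$,*

$$\max_{\|Z\|\le R_0}H<\min_{\|Z\|=R}H.\tag{12}$$

*Then there is $R'$ such that, for all small $\eta$, the compact set*

$$\mathcal T=\varphi_\eta\big(\{\|Z\|\le R,\ \|V\|\le R'\}\big)$$

*is a trap in the following sense. If $\alpha F+\beta$ is sufficiently $C^1$-close to $F_\eta$ on a sufficiently large ball, then:*

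- *$F|_{\mathcal T}$ attains its minimum in the interior of $\mathcal T$ relative to $\mathcal M$;*
- *with probability at least $1-\varepsilon$, gradient training eventually keeps $W_2W_1$ in $\mathcal T$, and its loss converges.*

**Part 1.** As before, choose $U,y$ so that $k(t)=\ell(tUe_1,y)$ is non-quadratic. Pick $t_1,t_2$ with $k''(t_1)<k''(t_2)$. Let $t_0$ maximize $k''$ on the segment joining them. By the integral form of the remainder, $k(t_1)$ is strictly smaller than the value at $t_1$ of the second-order Taylor polynomial of $k$ at $t_0$.

Let $\chi(z)$ be $\ell(U(t_0e_1+z),y)$ minus its second-order Taylor polynomial at $z=0$. Then $\chi(z)=o(\|z\|^2)$ and $\chi((t_1-t_0)e_1)<0$. Put $S_0=U^T\Gamma U$. Denoting the columns of $Z$ by $z_j$, define

$$H(Z)=\chi(z_1)+\nu\|z_1\|^2+\sum_{j\ge2}z_j^TS_0z_j.$$

Every quadratic form in $z_1$ can be written as $\lambda z_1^TS_0z_1-\frac12z_1^TAz_1$ with $\lambda>0$ and $A\succ0$. Hence $H$ is a reduced objective with $\Sigma=e_1e_1^T$. For small $\nu>0$, it has a strict local minimum $H(0)=0$ and takes a negative value elsewhere.

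Take $R_0$ from Lemma 5. Replacing $H(Z)$ by $H(Z/\rho)$ gives another reduced objective with the same $U$ and $A$. For large $\rho$, there are then $R>R_0$ and $Z^\star$ such that (12) holds and

$$H(Z^\star)<\min_{\|Z\|\le R}H.$$

Both strict inequalities survive when $g$ is approximated using an elementary $G$. By (8), for small $\eta$,

$$F_\eta(\varphi_\eta(Z^\star,0))<\min_{\mathcal T}F_\eta.$$

Use Lemma 1 to choose a training set for which this inequality persists and Lemma 5 applies. Then $\min_{\mathcal T}F>\inf f$, which proves both assertions.

**Part 2.** Fix two classes $y\ne y'$ and let

$$b=\nabla\ell(0,y')-\nabla\ell(0,y)=e_y-e_{y'}.$$

Choose a large positive multiple $z$ of $b$ such that $\ell(z,y)+\ell(-z,y')<\varepsilon/2$. Take $U$ with $U^Tb=0$, and put $A=I$ and $B=be_1^T$.

For large $\lambda$, the form

$$\lambda\operatorname{tr}(Z^TU^T\Gamma UZ)-\tfrac12\operatorname{tr}(Z^TZ\Sigma)$$

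is positive definite, so it satisfies (12) for some $R$. By (3), we can retain (12) while taking $G$ to be, up to a constant, a positive rational combination of sample losses. The cross-entropy is Lipschitz, so $G$ has a Lipschitz constant $L$. Fix a rational $\eta$ small enough for Lemma 5, with $\eta L\|z\|<\varepsilon/2$.

By (2) and (3), the first term of (5) can be approximated, up to a constant, by a positive rational combination of sample losses whose inputs are supported on the first $r$ coordinates. Let $\Psi(W)$ be the weighted sum of these sample losses and those of $G$. Let $\omega$ be its total weight.

We now add two samples, each of weight $J/\eta$. With $w=We_{r+1}$, the average loss is

$$F(W)=\frac{\Psi(W)+\frac J\eta\big[\ell(w/J,y)+\ell(-w/J,y')\big]}{\omega+2J/\eta}.$$

By (2), the new term in the numerator tends, up to a constant, to $-\eta^{-1}\langle B,W''\rangle$. Lemma 5 therefore applies for all large integers $J$.

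The trap does not depend on $J$, and $F\to\log K$ uniformly on it. At the rank-one matrix $W=Jze_{r+1}^T$, however, $\Psi(W)\le\Psi(0)+LJ\|z\|$. Hence

$$\limsup_{J\to\infty}F(Jze_{r+1}^T)\le\tfrac12\big[\ell(z,y)+\ell(-z,y')+\eta L\|z\|\big]<\varepsilon/2.$$

Fix $J$ so large that this value is below $\varepsilon/2$ and $\min_{\mathcal T}F>\log K-\varepsilon/2$.

It remains to whiten the inputs. Choose $x_1',\dots,x_{d_0}'$ so that $XX^T+\sum_kx_k'x_k'^T$ is a positive multiple of $I$. Repeat the training set $n$ times, and append the inputs $\sqrt n\,x_k'$ with any labels. The new Gram matrix is a multiple of $I$. Since $\ell$ is Lipschitz, the average loss changes by $O(n^{-1/2})$ in $C^1$ on compact sets. All conclusions therefore persist for large $n$. ∎

## 5 Conclusion

The benign geometry of a linear network with a bottleneck depends on the loss being quadratic. For every regular non-quadratic loss, suitable data defeat randomly initialized gradient descent. With bounded curvature, the data can prescribe the landscape on an open region, and for one hidden neuron they can prescribe the training trajectories as well.

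These are worst-case results. Our training sets are constructed for the purpose, and we give no bound on their size. It remains open which data distributions restore a benign landscape for the cross-entropy, and whether fast-growing non-polynomial losses, such as the Poisson loss, are universal.

## Appendix A: Proof of Lemma 1

Consider $\beta+\sum_i\omega_i\ell(Wx_i,y_i)$ with $\omega_i\ge0$. Approximate the weights by positive rationals, and append the standard basis vectors as inputs with small rational weights. After clearing denominators by repeating samples, the result has the form $\alpha F+\beta$ with $X$ of full row rank. Thus $\mathcal K$ is the closure of the convex cone of all such weighted sums.

Substitute $z=Wx$ in (2). Exchanging $y$ and $y'$ reverses the sign of the limit. By the spanning condition in Definition 1, $\mathcal K$ contains all linear functions of $W$, and hence all elementary functions. Finally, (3) with $z_0=0$ and $y=y_0$ gives $(Wx)^T\Gamma(Wx)\in\mathcal K$. ∎

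## Appendix B: Proof of Lemma 3

First let $D=1$, and let $\mathcal P$ be the closure of the functions (9). It is a closed convex cone, contains all quadratic polynomials, and is invariant under affine substitutions.

Convolving $\psi$ with a narrow nonnegative mollifier gives a smooth $\psi_1\in\mathcal P$ whose second derivative is bounded and nonconstant. That derivative is not affine, so $\psi_1^{(4)}(t_0)\ne0$ for some $t_0$. The function

$$\sigma(t)=\psi_1(t_0+t)+\psi_1(t_0-t)$$

is even and belongs to $\mathcal P$. Its second derivative is bounded and nonconstant, so $\sigma$ is not a polynomial.

Put $w_R(c)=(1-|c|/R)_+$ and $\sigma_R(t)=\int w_R(c)\sigma(t+c)\,dc$. Since $\sigma'$ is odd,

$$|\sigma_R'''(t)|=\frac{|\sigma'(R+t)-\sigma'(R-t)-2\sigma'(t)|}{R}\le\frac{4|t|\sup|\sigma''|}{R}.$$

Hence $\sigma_R$ minus its second-order Taylor polynomial at $0$ tends to zero as $R\to\infty$.

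Let $w$ be any continuous function of compact support, of either sign. For large $R$, we have $w+2\|w\|_\infty w_R\ge0$. Thus

$$\int w(c)\sigma(t+c)\,dc+2\|w\|_\infty\sigma_R(t)\in\mathcal P.$$

Subtracting the Taylor polynomial of the second term and letting $R\to\infty$ shows that the first term lies in $\mathcal P$. Taking $w$ to be a negative approximate identity gives $-\sigma\in\mathcal P$.

The closed linear space $\mathcal P\cap(-\mathcal P)$ therefore contains $\sigma(st+c)$ for all $s,c$. As in [11], differentiating $k$ times in $s$ at $s=0$ shows that it contains $\sigma^{(k)}(c)t^k$. Since $\sigma$ is not a polynomial, it contains every monomial.

For general $D$, substitute $t=\langle x,\xi\rangle$. Powers of linear forms span the polynomials, and the polynomials are dense in $C^2(\mathbb R^D)$. ∎

## Appendix C: Proof of Lemma 4

Once $T_0,\dots,T_r\in\mathcal A$, a suitable $S$ exists. Indeed, the product of the entries of $\operatorname{adj}(S)\mathbf 1$ is a polynomial on $\mathcal A$. It is nonzero at $\sum_jT_j=I+\mathbf 1\mathbf 1^T$, so it cannot vanish on the whole relative interior of $\mathcal H$. It remains to choose $U$ and to check non-quadraticity along $a$.

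*Cross-entropy.* Take a generic $K\times r$ matrix $U$ with columns in $\mathbf 1^\perp$. Its rows $u_1,\dots,u_K$ affinely span $\mathbb R^r$, and the sums $u_i+u_j$ with $i<j$ are distinct. We have

$$U^T\nabla^2\ell(Uc,y)U=\frac{\sum_{i<j}e^{\langle u_i+u_j,c\rangle}(u_i-u_j)(u_i-u_j)^T}{\big(\sum_ie^{\langle u_i,c\rangle}\big)^2}.$$

Distinct exponentials are linearly independent, so $\mathcal A$ contains every $(u_i-u_j)(u_i-u_j)^T$. The matrices arising from the edges of a nondegenerate simplex span all symmetric matrices. Thus $T_0,\dots,T_r\in\mathcal A$.

On every line in $\mathbf 1^\perp$ the loss is Lipschitz and strictly convex, so it is non-quadratic there.

*Coordinatewise losses.* Choose a scalar label $y^\star$ for which $\gamma=\phi''(\cdot,y^\star)$ is nonconstant. This function is bounded and continuous. Let $y=(y^\star,\dots,y^\star)$, and let the rows of $U$ be $e_1^T,\dots,e_r^T,\mathbf 1^T$, followed by zero rows. Then

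$$U^T\nabla^2\ell(Uc,y)U=\gamma(\mathbf 1^Tc)T_0+\sum_{j=1}^r\gamma(c_j)T_j.$$

We use the following observation. Suppose that $k$ is bounded and continuous, and that $k(\mathbf 1^Tc)$ is a sum of functions of the individual coordinates $c_j$. Since $r\ge2$, the function $k-k(0)$ is additive. Being bounded, it vanishes, so $k$ is constant.

In a linear relation among $\gamma(\mathbf 1^Tc),\gamma(c_1),\dots,\gamma(c_r)$, the first coefficient must therefore vanish. The others then vanish because $\gamma$ is nonconstant. These functions are thus linearly independent, and $T_0,\dots,T_r\in\mathcal A$.

Finally, put $s=\mathbf 1^Ta=\mathbf 1^TS^{-1}\mathbf 1>0$. If the loss were quadratic along every line in direction $a$, then

$$s^2\gamma(\mathbf 1^Tc)+\sum_ja_j^2\gamma(c_j)$$

would be invariant under $c\mapsto c+ta$ for all $t$. By the observation, $\gamma(\cdot+ts)-\gamma$ would be constant. This constant is zero because $\gamma$ is bounded. Then $\gamma$ is constant, a contradiction. ∎

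## Appendix D: Proof of Lemma 5

*Step 1: the limiting flow.* As $\eta\to0$, the function $\eta^2f_\eta$ tends to

$$f_0=\tfrac12\big\|\Gamma^{1/2}(W_2W_1'-U)A^{-1/2}\big\|^2.$$

In the variables $(W_1',\Gamma^{1/2}W_2)$, this is the objective of Theorem 1 with $X=A^{-1/2}$. Its minimum is zero. By the facts in Section 2.2, its gradient trajectories are bounded, and almost all of them converge to a point of

$$\mathcal S=\{\theta:W_2W_1'=U\}.$$

On $\mathcal S$ the matrix $W_1'$ is invertible.

Choose a compact set $\mathcal S_0\subset\mathcal S$ that contains the limit with probability greater than $1-\varepsilon$. Choose $\delta>0$ so that $W_1'$ is invertible on the closed $2\delta$-neighborhood $\mathcal V$ of $\mathcal S_0$. Set $R_0=\max_{\mathcal V}\|Z\|$. This number depends only on $U,A,\mu,\varepsilon$ and the loss.

*Step 2: entering the trap.* Now fix $G$ and $B$, and take $c_0,C$ from (11). By Step 1 and continuous dependence on $\eta$, there are a time $t_0$ and a compact set $\Theta$ of initial weights, with $\mu(\Theta)\ge1-\varepsilon$, such that the following holds for all small $\eta$. At time $t_0$, every trajectory of $\eta^2f_\eta$ from $\Theta$ is within $\delta$ of $\mathcal S_0$ and satisfies $\|E\|\le c_0\delta/(2C)$.

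Continue for the additional time $t_1=(2/c_0)\log(1/\eta)$. By (11), the trajectory moves a distance of at most

$$\delta/2+O\big(\eta^2\log(1/\eta)\big)<\delta.$$

It therefore stays in $\mathcal V$. At time $t_0+t_1$, it satisfies $\|Z\|\le R_0$ and $V=E/\eta=O(\eta)$.

*Step 3: remaining in the trap.* Choose $R'>0$ with

$$\tfrac12R'^2+\min_{\|Z\|\le R}H\ge\min_{\|Z\|=R}H.$$

By (8) and (12), for small $\eta$ all the endpoints from Step 2 have their product in the interior of $\mathcal T$. Their values of $F_\eta$ are uniformly smaller than $\min_{\partial\mathcal T}F_\eta$.

Fix such an $\eta$. These statements concern a compact set of initial weights and a finite time, so they persist for $\alpha F+\beta$ sufficiently $C^1$-close to $F_\eta$. Positive rescaling of an objective only rescales time or the step size.

In particular, the minimum of $F|_{\mathcal T}$ is interior. The interior of $\mathcal T$ is open among the matrices of rank at most $r$. Since the loss is nonincreasing along the flow, the product cannot reach $\partial\mathcal T$. It stays in $\mathcal T$, and the loss converges.

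*Step 4: gradient descent.* For a small step size $s$, the iterates follow the flow up to the finite entry time, uniformly on $\Theta$. They enter $\mathcal T$ with loss below $\min_{\partial\mathcal T}F$ and with $\|\Delta\|\le M$, for some $M$ independent of $s$.

The weights with product in $\mathcal T$ and $\|\Delta\|\le M+1$ form a compact set. For small $s$, a step from this set decreases $f$ by at least $\frac s2\|\nabla f\|^2$, and $f$ does not exceed its starting value along the segment of the step. The product therefore stays in $\mathcal T$.

In the change of $\Delta$ during one step, the terms of first order in $s$ cancel. The remaining change has norm at most $s^2\|\nabla f\|^2$. The total change is thus at most

$$2s\Big(\max_{\mathcal T}F-\min_{\mathcal T}F\Big),$$

which is at most $1$ for small $s$. By induction, all later iterates remain in the compact set, and their losses decrease to a limit. ∎
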